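\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fI}{\mathfrak i}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\W}{\mathcal W}
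\newcommand{\rme}{\mathrm e}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{On the characterization of small-time controllability for invariant
systems, and for a class of linear systems, on solvable Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for an invariant control-affine
system with unrestricted controls on an arbitrary connected solvable Lie group
to be controllable in every positive time. It also applies to every linear
control system whose derivation is inner modulo the exponential radical. The
proof rests on a splitting theorem. Under the LARC, and provided the control
vectors generate the Lie algebra modulo the exponential radical,
controllability in small or in finite time is decided separately on the
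quotients attached to the rays spanned by the real parts of the roots. Under
the same assumptions this holds for ordinary controllability when the drift is
generic.
\end{abstract}

\section{Introduction}

For a linear control system on a Euclidean space with unrestricted controls,
Kalman's rank condition is equivalent to controllability in every positive
time. Linear systems on Lie groups go back to Markus \cite{Markus} and to Ayala
and Tirao \cite{AyTi}. For them the Lie algebra rank condition (LARC) is only
necessary. On a solvable group, Da Silva \cite{DS} proved controllability when
the reachable set of the identity is open and the derivation $\D$ of the drift
has imaginary spectrum (see also \cite{DS2}). Dath and Jouan obtained complete
criteria on the affine and the three-dimensional Heisenberg groups \cite{DaJo},
and partial ones on larger Heisenberg groups \cite{DaJo2}. Ayala and Da Silva
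\cite{AyDS} settled the nonnilpotent solvable groups of dimension three. Their
answer depends strongly on the roots of the group: real roots produce barriers,
whereas for the spiralling roots of $R'_{3,\lambda}$ the LARC is enough.

When $\D$ is inner, a linear system is an invariant system seen in a moving
frame \cite{Jouan}. If time is free, controllability of invariant systems on
simply connected solvable groups is characterized by a theorem of Lawson
\cite{Lawson} (see also \cite{Sachkov}). For small time there are general
sufficient conditions, based on the Lie saturate \cite{Jurd}, on convex hulls
of adjoint orbits \cite{Agr} and on quadratic brackets \cite{BePo}. We are not
aware of a necessary and sufficient condition valid on all solvable groups,
even for invariant systems.

Here we obtain one, by finding how the roots govern controllability in any
dimension and for any nilradical. Let $\Delta$ be the subalgebra generated by
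the control vectors. Let $\fe$ be the exponential radical of the Lie algebra
$\fg$, that is, the ideal generated by the root spaces whose roots have nonzero
real part. For each ray $\rho$ spanned by such a real part, let $\fg^\rho$ be
the largest quotient of $\fg$ whose roots have their real parts in
$\rho\cup\{0\}$. Assuming the LARC and $\Delta+\fe=\fg$, we prove the
following.
\begin{itemize}
\item The system is controllable in small time, or in finite time, if and only
if the same holds on every $\fg^\rho$. For generic drifts this is also true of
ordinary controllability (Theorem \ref{split}).
\item Small-time controllability fails if and only if, in some $\fg^\rho$, the
control vectors lie in a proper subalgebra $\fh$ such that the values of the
drift along the subgroup of $\fh$, taken modulo $\fh$, have a closed convex
hull without lines (Theorem \ref{small}).
\item If on each $\fg^\rho$ the exponential radical is abelian, or has
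irreducible abelianization, or $\D$ is inner, then finite-time controllability
is equivalent to an eigenvector test of Hautus type (Theorem \ref{hautus}).
\end{itemize}
When $\D$ induces an inner derivation of $\fg/\fe$, both assumptions are
necessary for finite-time controllability. The small-time characterization is
therefore complete for \emph{all invariant systems on all connected solvable
Lie groups}, and for \emph{all linear systems} on the groups whose nilradical
equals $\fe$ (Corollary \ref{complete}). The latter include $R_3$,
$R_{3,\lambda}$ and $R'_{3,\lambda}$. We do not treat drifts that are outer on
$\fg/\fe$ when $\Delta+\fe\neq\fg$; outer drifts on nilpotent groups are the
main example.

The convex hulls just mentioned are a known source of sufficient conditions
\cite{Agr,Jurd}. Applied to $\fg$ itself they give a condition that is not
necessary (Example \ref{ex}), so the passage to the quotients $\fg^\rho$ is
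essential. The splitting is proved by rescaling $\fe$ to a graded limit, a
technique familiar from \cite{Pansu} and used for reachable sets in
\cite{Gichev}. We take as exponents the Euclidean lengths of the real parts of
the roots. The strict Cauchy--Schwarz inequality then makes the interaction
between different rays negligible.

Section 2 fixes the notation and collects facts about the semigroup of a linear
system. Section 3 constructs the quotients, dilations and homogeneous spaces
that we need. Section 4 states the controllability theorems and proves them,
first for one ray and then in general, and ends with examples.

\section{Preliminaries}

\subsection{Notations}

Throughout, $G=\widetilde G/\Gamma$ is a connected solvable Lie group with
universal cover $\widetilde G$. Its Lie algebra $\fg$ consists of the
left-invariant vector fields, and $\fn$ is the nilradical. Recall that every
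derivation maps $\fg$ into $\fn$. Connected subgroups of a simply connected
solvable group are closed and simply connected, and quotients by connected
normal subgroups are simply connected. A closed convex cone is \emph{pointed}
if it contains no line.

\subsection{Linear vector fields}

A vector field $\X$ is \emph{linear} when its flow $\varphi_t$ consists of
automorphisms. Then $(d\varphi_t)_e=\rme^{t\D}$ for a derivation $\D$ of $\fg$.
We use the same letters for the lifts to $\widetilde G$. Let
\[
\fl=\R X\ltimes\fg,\qquad [X,Y]=-\D Y\quad(Y\in\fg),
\]
and let $L\supset\widetilde G$ be the simply connected group of the solvable
algebra $\fl$. For $g\in\widetilde G$,
\begin{equation}\label{flow}
\varphi_t(g)=\exp(-tX)\,g\exp(tX),\qquad (dR_{g^{-1}})\X(g)=\Ad(g)X-X .
\end{equation}
The subgroup $\Gamma$ is discrete and normal in $L$, hence central. Let
$\tau:L\to\R$ be the homomorphism with kernel $\widetilde G$ and
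$\tau(\exp tX)=t$, and put $L_t=\tau^{-1}(t)$.

\subsection{Linear control systems}

We consider systems
\begin{equation}\tag{$\Sigma$}
\dot g=\X(g)+\sum_{j=1}^m u_jY^j(g),\qquad Y^j\in\fg,\quad
u\in L^\infty_{\rm loc}(\R,\R^m).
\end{equation}
Let $\Delta$ be the subalgebra generated by the $Y^j$, and
$G_\Delta\subset\widetilde G$ its connected subgroup. The \emph{LARC} asks that
no proper $\D$-invariant subalgebra contain $\Delta$. It is necessary for
controllability \cite[Section 2.3]{AyDS}.

Let $\A_t$ be the set reachable from $e$ at time $t$. These sets increase with
$t$, and the set reachable from $g$ at time $t$ is $\varphi_t(g)\A_t$. Put
\[
T(\Sigma)=\inf\{t>0:\A_t=G\}\in[0,\infty].
\]
Any point can be steered to any other in any prescribed time greater than
$T(\Sigma)$. We call $\Sigma$ \emph{small-time controllable} if $T(\Sigma)=0$
and \emph{finite-time controllable} if $T(\Sigma)<\infty$. It is
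\emph{controllable} if any point can be steered to any other in a time that may
depend on the points.

Let $S\subset L$ be the semigroup of points reachable from $e$ by the
left-invariant system $X+\sum u_jY^j$. Put $O=\inte S$, $S_t=S\cap L_t$ and
$O_t=O\cap L_t$. By \eqref{flow}, the control that produces $\sigma\in S_t$
steers the lift of $\Sigma$ from $g\in\widetilde G$ to
\begin{equation}\label{steer}
\exp(-tX)\,g\,\sigma .
\end{equation}
In particular $\A_t=G$ if and only if $\Gamma S_t=L_t$.

\begin{lemma}\label{semigroup}
Assume the LARC.
\begin{enumerate}
\item We have $O=\inte\cl S$ and $(\cl S)\,O\,(\cl S)\subset O$. Also
$O_t\ne\emptyset$ for all $t>0$.
\item The set $\W=\{w\in\fl:\exp(\R_{\ge0}w)\subset\cl S\}$ is a closed convex
cone containing $X$. Its edge $\fh=\W\cap-\W$ is a subalgebra with
$\Delta\subset\fh\subset\fg$, and $\rme^{\ad\fh}$ preserves $\W$. In particular
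$G_\Delta O_tG_\Delta=O_t$.
\item If $t>T(\Sigma)$ then $\Gamma O_t=L_t$. If $O_t=L_t$ then
$T(\Sigma)\le t$.
\item If $\pi$ is the projection of $L$ modulo the connected subgroup of a
$\D$-invariant ideal of $\fg$, then $\pi(O)=\inte\pi(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The vectors $X,Y^j$ generate $\fl$, so $e\in\cl O$ by Krener's theorem
\cite{Jurd}. If $g\in\inte\cl S$, the open set $gO^{-1}$ meets $\cl S$ and
hence $S$. Thus $g\in SO\subset O$. The set $(\cl S)O(\cl S)$ is open and lies
in $\cl S$, so it lies in $O$. Multiplying an element of $O$ near $e$ by a
suitable $\exp(t'X)$ gives an element of $O_t$.

2. The cone $\W$ is the Lie wedge of the closed semigroup $\cl S$, and the
convexity and invariance statements are standard \cite{HHL}. The edge lies in
$\fg$ because $\tau\ge0$ on $S$. It contains
$\pm Y^j=\lim_n (X\pm nY^j)/n$.

3. For $T(\Sigma)<t'<t$ we have $\Gamma O_t\supset\Gamma S_{t'}O_{t-t'}=L_t$.
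The second statement is clear.

4. The set $\pi(O)$ is open. Given $x\in\inte\pi(S)$, take $o\in O$ so close to
$e$ that $x\pi(o)^{-1}\in\pi(S)$. Then $x\in\pi(SO)\subset\pi(O)$.
\end{proof}

We need the following form of the Perron--Frobenius theorem.

\begin{lemma}\label{PF}
Let $\fs\subset\mathfrak{gl}(U)$ be a real solvable Lie algebra normalized by
$B_0\in\mathfrak{gl}(U)$. Let $K\neq\{0\}$ be a pointed closed convex cone
preserved by $\rme^{tB}$ for all $t\ge0$ and $B\in\fs\cup\{B_0\}$. Then $K$
contains a common eigenvector of $\fs$ and $B_0$.
\end{lemma}

\begin{proof}
For a single $B$, Brouwer's theorem gives a unit eigenvector of $\rme^{tB}$ in
$K$. A limit point as $t\to0$ is an eigenvector of $B$. In general, choose a
chain of subalgebras from $0$ through $\fs$ to $\fs+\R B_0$, each an ideal of
codimension one in the next. Suppose $K$ meets a common eigenspace $U'$ of one
of them nontrivially. By Lie's invariance lemma the next subalgebra preserves
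$U'$. Apply the first case to $K\cap U'$ and the new generator, taken in
$\fs\cup\{B_0\}$.
\end{proof}

The next result is the nilpotent case of Lawson's theorem \cite{Lawson,HHL}. It
is used only for Theorem \ref{hautus}.

\begin{theorem}\label{lawson}
Let $E$ be a simply connected nilpotent Lie group. An open subsemigroup of $E$
that projects onto $E/[E,E]$ equals $E$.
\end{theorem}

\section{Solvable Lie groups and their ray quotients}

\subsection{Roots and rays}

The \emph{roots} of $\fg$ are the diagonal entries in a triangular form of the
adjoint representation on $\fg_\C$. They vanish on $\fn$. Let
$\Pi\subset(\fg/\fn)^*$ be the set of their nonzero real parts. A \emph{ray} is
a half-line $\rho=\R_{>0}\lambda$ with $\lambda\in\Pi$.

Let $\fc$ be a nilpotent subalgebra with $\fc+\fn=\fg$, for instance a Cartan
subalgebra. Grouping the generalized weight spaces of $\fc$ by the real part of
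the weight gives a grading
\[
\fg=\fg_0\oplus\bigoplus_{\lambda\in\Pi}\fg_\lambda,\qquad
[\fg_\lambda,\fg_\mu]\subset\fg_{\lambda+\mu},
\]
as in \cite{CoTe}. This is not the decomposition by the eigenvalues of $\D$
used in \cite{AyDS}. For $A\in\fc$ and $\mu\in\Pi\cup\{0\}$ there are constants
$c,N$ with
\begin{equation}\label{growth}
\|\rme^{s\ad A}|_{\fg_\mu}\|\le c\,(1+|s|)^N\rme^{s\mu(A)},\qquad s\in\R .
\end{equation}

\begin{definition}
The \emph{exponential radical} $\fe$ (see \cite{Osin,CoTe}) is the ideal
generated by the $\fg_\lambda$ with $\lambda\in\Pi$. For a ray $\rho$, let
$\fI_\rho$ be the ideal generated by the $\fg_\lambda$ with
$\lambda\in\Pi\setminus\rho$. The \emph{ray quotient} is
$\fg^\rho=\fg/\fI_\rho$.
\end{definition}

The ideal $\fI_\rho$ is the smallest one modulo which all roots have real part
in $\rho\cup\{0\}$. Likewise $\fe$ is the smallest one modulo which all roots
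are imaginary. Hence neither depends on $\fc$. Both are $\D$-invariant, because
$\rme^{t\D}$ acts trivially on $\fg/\fn$. Also $\fe\subset[\fg,\fg]$ is
nilpotent. We write $E=\exp\fe\subset\widetilde G$.

Let $\Sigma^\rho$ be the system induced on the simply connected group $G^\rho$
of $\fg^\rho$. Its objects carry the superscript $\rho$, and
$\pi_\rho:L\to L^\rho$ is the projection. Our standing assumption will be
\begin{equation}\tag{A}
\Sigma\text{ satisfies the LARC, and }\Delta+\fe=\fg .
\end{equation}
It passes to each $\Sigma^\rho$. In the cases of main interest it is necessary.

\begin{proposition}\label{necessary}
If $\D$ induces an inner derivation of $\fg/\fe$ and $T(\Sigma)<\infty$, then
{\rm(A)} holds. If $\fe=\fn$, every $\D$ induces zero on $\fg/\fe$, and
{\rm(A)} is equivalent to the LARC.
\end{proposition}

\begin{proof}
The subalgebra $\Delta+\fn$ is $\D$-invariant since $\D\fg\subset\fn$. This
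gives the second assertion.

For the first, the LARC holds, and there is $\xi\in\fg$ with
$[X-\xi,\fg]\subset\fe$. Suppose that $\Delta+\fe$ lies in a maximal proper
subalgebra $\fm$. Let $\fk\supset\fe$ be the largest ideal of $\fg$ in $\fm$.
It is $\D$-invariant, so $\fk\ne\fm$ by the LARC.

Let $U$ be a minimal nonzero ideal of $\fg/\fk$. It is abelian, and
$\fg/\fk=\fm/\fk+U$ by maximality. The centralizer of $U$ in $\fm/\fk$ is an
ideal of $\fg/\fk$, so it vanishes. Thus $\fg/\fk=(\fm/\fk)\ltimes U$, where
$\fm/\fk\neq0$ acts faithfully, irreducibly and with imaginary eigenvalues.
This forces $\fg/\fk=\mathfrak{so}(2)\ltimes\R^2$.

Sending $X$ to the class of $\xi$, we get a homomorphism $\psi:L\to SE(2)$
which maps $\widetilde G$ onto $SE(2)$. It kills $\Gamma$, since $SE(2)$ has
trivial center. The control vectors become rotations about the origin. So along
any trajectory $\sigma(t)$ in $L$ the point $\psi(\sigma(t))\cdot0$ has a speed
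that is constant and independent of the control. Hence
$\psi(\Gamma S_t)\cdot0$ is bounded for every $t$, contradicting
$T(\Sigma)<\infty$.
\end{proof}

From now on, unless stated otherwise, we assume (A) and take for $\fc$ a Cartan
subalgebra of $\Delta$. This is allowed because $\fc+[\Delta,\Delta]=\Delta$.
Then $\Delta$ is a graded subspace, so
\begin{equation}\label{zero}
\fg_0=(\Delta\cap\fg_0)+(\fe\cap\fg_0).
\end{equation}
The grading extends to $\fl$. Its component of degree zero is
$\fp=\R X_0\oplus\fg_0$, where $X_0$ is the degree zero part of $X$. Let $P$
and $Q$ be the connected subgroups of $\fp$ and $\fg_0$. Then
$P\cap L_t=\exp(tX_0)Q$, and $\Ad(P)$ preserves every $\fg_\mu$.

\subsection{Dilations of the exponential radical}

Fix an inner product on $(\fg/\fn)^*$. For each ray $\rho$, with unit vector
$\epsilon_\rho$, choose $A_\rho\in\fc$ such that
$\lambda(A_\rho)=\langle\lambda,\epsilon_\rho\rangle$ for all $\lambda$. Thus
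\begin{equation}\label{CS}
\lambda(A_\rho)=|\lambda|\ \text{ for }\lambda\in\rho,\qquad
\lambda(A_\rho)<|\lambda|\ \text{ for }\lambda\in\Pi\setminus\rho .
\end{equation}
Write $x*y=\log(\exp x\exp y)$ for $x,y\in\fe$.

\begin{lemma}\label{dilations}
There are a basis $e_1,\dots,e_d$ of $\fe$ and numbers $\ell_j>0$, $\kappa>1$
with the following properties. Put $\delta_se_j=\rme^{s\ell_j}e_j$, and call a
curve $y(s)$ in $\fe$ \emph{negligible} if $\delta_s^{-1}y(s)\to0$ as
$s\to+\infty$.
\begin{enumerate}
\item The products $\delta_s^{-1}(\delta_sx*\delta_sy)$ converge, uniformly on
compact sets, to the Campbell--Hausdorff product $x*_\infty y$ of a nilpotent
bracket $[\,,]_\infty$.
\item For $v\in\fg_\lambda$, $\lambda\in\Pi$, the limit
$\bar v=\lim\delta_s^{-1}(\rme^{s|\lambda|}v)$ exists. These limits generate
$(\fe,[\,,]_\infty)$.
\item For $z\in\fI_\rho$, the curve $\rme^{\kappa s\ad A_\rho}z$ is negligible.
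\item Curves of polynomial growth are negligible. Negligible curves are closed
under $*$, and under $\Ad(p)$ for fixed $p\in P$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{monomial} is an expression $[v_1,[v_2,\dots,v_r]]$ with $r\ge1$,
$v_i\in\fg_{\lambda_i}$ and $\lambda_i\in\Pi$. Its \emph{weight} is
$\sum\lambda_i$ and its \emph{length} is $\sum|\lambda_i|$. Since $\fp$
preserves each $\fg_\lambda$, the monomials span an ideal, which is $\fe$. For
the same reason those with some $\lambda_i\notin\rho$ span $\fI_\rho$. Let
$F^a$ be the span of the monomials of length at least $a$. It is
$P$-invariant, and $[F^a,F^b]\subset F^{a+b}$ by the Jacobi identity.

Nonzero monomials have only finitely many lengths. Starting from the largest,
choose a basis of monomials $e_j$, of weight $\mu_j$ and length $\ell_j$, such
that each $F^a$ is spanned by the $e_j$ with $\ell_j\ge a$. A monomial of
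weight $\mu$ and length $\ell$ is then a combination of the $e_j$ with
$\mu_j=\mu$ and $\ell_j\ge\ell$.

The inclusion $[F^a,F^b]\subset F^{a+b}$ shows that
$\delta_s^{-1}[\delta_sx,\delta_sy]$ converges, which gives 1. The limit
$\bar v$ exists because $\fg_\lambda\subset F^{|\lambda|}$. If
$e_j=[v_1,[\dots,v_r]]$, then
\[
e_j=\delta_s^{-1}\bigl[\rme^{s|\lambda_1|}v_1,[\dots,\rme^{s|\lambda_r|}v_r]\bigr]
\longrightarrow[\bar v_1,[\dots,\bar v_r]_\infty]_\infty ,
\]
which gives 2.

By \eqref{CS}, a monomial of weight $\mu$ with some $\lambda_i\notin\rho$ has
length greater than $\mu(A_\rho)$. Therefore
\[
\fI_\rho\subset\operatorname{span}\{e_j:\mu_j(A_\rho)<\ell_j\}.
\]
Choose $\kappa>1$ such that $\kappa\mu_j(A_\rho)<\ell_j$ for all the pairs
$(j,\rho)$ with $\mu_j(A_\rho)<\ell_j$. The curve in 3 stays in $\fI_\rho$. By
\eqref{growth} its $e_j$-coordinate is
$O(s^N\rme^{\kappa s\mu_j(A_\rho)})$, so it is negligible.

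Finally, 4 follows from $\ell_j>0$, from 1, and from the boundedness of
$\delta_s^{-1}\Ad(p)\delta_s$ for $s\ge0$, which holds because $\Ad(p)$
preserves the $F^a$.
\end{proof}

\subsection{Homogeneous spaces}\label{homog}

\begin{definition}
For a subalgebra $\fh\subset\fg$ with connected subgroup
$H\subset\widetilde G$, let $C(\fh)\subset\fg/\fh$ be the closed convex hull of
the classes of the vectors
\[
(dR_{h^{-1}})\X(h)=\Ad(h)X-X,\qquad h\in H .
\]
We call $\fh$ a \emph{pointed subalgebra} if $\fh\ne\fg$ and $C(\fh)$ contains
no affine line.
\end{definition}

For the one-input systems of \cite{AyDS}, $C(\Delta)$ is the closed convex hull
of the plane curve denoted there by $\Lambda_t\xi$.

Suppose that $\fh$ is pointed, and let $M=L/H$ with base point $o$. Let
$K\subset T_oM=\fl/\fh$ be the closed cone generated by $X+C(\fh)$. It is
convex and $\Ad(H)$-invariant. It lies in $\{d\tau\ge0\}$ and meets $\fg/\fh$
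in the recession cone of $C(\fh)$, so it is pointed. Thus $K$ extends to an
$L$-invariant field of pointed cones $K_x\subset T_xM$. Call a Lipschitz curve
\emph{causal} if its velocity lies in these cones almost everywhere. If
$\Delta\subset\fh$, all trajectories of $X+\sum u_jY^j$ project to causal
curves.

Give $M$ a complete Riemannian metric. Choose a smooth function $f$ with
$f(o)=0$ and $df_o(v)\ge2|v|$ on $K$. By continuity there is $r>0$ such that
\begin{equation}\label{local}
df_x(v)\ge|v|\qquad\text{whenever }\operatorname{dist}(o,x)\le r
\text{ and }v\in K_x .
\end{equation}
Local estimates of this kind for pointed cones are standard; compare
\cite[Lemma 3]{Agr}.

\section{Controllability}

We first state the results. Call the drift \emph{generic} if the algebraic
multiplicity of the eigenvalue $0$ of $\D$ is minimal among the derivations
$\D+\ad Y$, $Y\in\fg$. In each class $\D+\ad\fg$ this is an open and dense
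condition. If $\fe=0$, then (A) says $\Delta=\fg$, and $T(\Sigma)=0$ by Lemma
\ref{semigroup}. In that case there are no rays, and maxima over rays are read
as $0$.

\begin{theorem}\label{split}
Let $\Sigma$ be a linear system on a connected solvable Lie group satisfying
{\rm(A)}.
\begin{enumerate}
\item $\displaystyle\max_\rho T(\Sigma^\rho)\le T(\Sigma)\le
2\dim\fe\cdot\max_\rho T(\Sigma^\rho)$.
\item If the drift is generic, the following are equivalent: $\Sigma$ is
controllable; every $\Sigma^\rho$ is controllable; $T(\Sigma)<\infty$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{small}
Under {\rm(A)}, the system $\Sigma$ is small-time controllable if and only if
\begin{equation}\tag{B}
\text{for every ray $\rho$, no pointed subalgebra of $\fg^\rho$ contains
$\Delta^\rho$.}
\end{equation}
Condition {\rm(B)} follows from {\rm(A)} if no $\fg^\rho$ has a nonzero
real-valued root.
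\end{theorem}

Put $V=\fe/[\fe,\fe]$. As an $\fl$-module it is the direct sum of the modules
$V^\rho=\fe^\rho/[\fe^\rho,\fe^\rho]$, where $V^\rho$ collects the degrees that
lie on $\rho$.

\begin{theorem}\label{hautus}
Under {\rm(A)}, finite-time controllability implies that
\begin{equation}\tag{C}
\text{no real common eigenvector of $\D$ and $\ad\fg$ in $V^*$ vanishes on
$\Delta\cap\fe$.}
\end{equation}
The converse holds provided that, for each ray $\rho$, the algebra $\fe^\rho$
is abelian, or the $\fl$-module $V^\rho$ is irreducible, or $\D$ induces an
inner derivation of $\fg^\rho$. If moreover the drift is generic, {\rm(C)} is
equivalent to controllability.
\end{theorem}

\begin{corollary}\label{complete}
Let $G$ be any connected solvable Lie group. We do not assume {\rm(A)}.
\begin{enumerate}
\item A linear system whose derivation is inner on $\fg/\fe$ is small-time
controllable if and only if {\rm(A)} and {\rm(B)} hold. If $\fe=\fn$, this
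covers every linear system on $G$.
\item Let $\xi\in\fg$. The invariant system
$\dot g=\xi(g)+\sum u_jY^j(g)$ can steer any point to any other in every
prescribed time $t>0$ if and only if $\xi$ and $\Delta$ generate $\fg$,
$\Delta+\fe=\fg$, and {\rm(B)} holds for $\D=-\ad\xi$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{iteration}
Condition (B) can be tested in at most $\dim\fe^\rho$ steps on each ray. Put
$\fh_0=\Delta^\rho$. Let $\fh_{j+1}$ be generated by $\fh_j$ and the directions
of the lines contained in $C(\fh_j)$. This is the iteration described in
\cite{Agr}. A pointed subalgebra $\fh\supset\fh_j$ contains $\fh_{j+1}$, since
$C(\fh_j)$ projects into $C(\fh)$. The sequence stops at $\fg^\rho$ or at a
pointed subalgebra, and (B) says that it always reaches $\fg^\rho$.
\end{remark}

\subsection{The case of one ray}

In this subsection $G$ is simply connected, (A) holds, and $\Pi$ lies on a
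single ray. This is the situation of each $\Sigma^\rho$. Then
$\fe=\bigoplus_{\lambda\in\Pi}\fg_\lambda$, so $G=E\rtimes Q$ and
$L=E\rtimes P$. By \eqref{zero}, $Q\subset G_\Delta$. Choose $A\in\fc$ with
$\lambda(A)>0$ for $\lambda\in\Pi$, and put $a_s=\exp(sA)\in Q$. Conjugation by
$a_s$ contracts $E$ to $e$ as $s\to-\infty$.

\begin{lemma}\label{oneray}
The center of $G$ lies in $Q$. If $O_t$ meets $P$, then $O_t=L_t$.
\end{lemma}

\begin{proof}
If $nq$ is central, with $n\in E$ and $q\in Q$, then $a_sna_s^{-1}=n$ for all
$s$. So $n=e$.

Let $p\in O_t\cap P$, and let $U$ be a neighborhood of $e$ in $E$ with
$Up\subset O_t$. Then
\[
O_t\supset a_sUpQ=(a_sUa_s^{-1})(P\cap L_t)
\]
for every $s$, and the sets $a_sUa_s^{-1}$ exhaust $E$.
\end{proof}

\begin{proposition}\label{smallray}
We have $T(\Sigma)=0$ if and only if no pointed subalgebra contains $\Delta$.
This is the case if $\fg$ has no nonzero real-valued root.
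\end{proposition}

\begin{proof}
Suppose that no pointed subalgebra contains $\Delta$, and let $\fh$ be the edge
of $\W$. The pointed closed cone $\W/\fh$ contains $X+C(\fh)$, so $C(\fh)$
contains no line. Hence $\fh=\fg$. Then $\cl S=\{\tau\ge0\}$, so
$O=\{\tau>0\}$ and $T(\Sigma)=0$.

Conversely, let $\fh\supset\Delta$ be pointed, and take $M$, $f$ and $r$ from
Section \ref{homog}. The function $\tau$ descends to $M$. Each point
$c(t)=\exp(tX_0)o$ is fixed by $a_s$, because $Q\subset H$ is normal in $P$.
Every $x\in M$ has the form $n\,c(\tau(x))$ with $n\in E$, and $n$ can be taken
in a compact set when $x$ lies in a compact set. Hence
\begin{equation}\label{contract}
a_sx=(a_sna_s^{-1})\,c(\tau(x))\longrightarrow c(\tau(x))\qquad(s\to-\infty),
\end{equation}
uniformly on compact sets. Fix $T>0$ so small that $f(c(T))<r$ and
$\operatorname{dist}(o,c(t))<r$ on $[0,T]$.

Assume $T(\Sigma)=0$, so that $S_{T/2}=L_{T/2}$. Since $\fh\ne\fg$, we can
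concatenate two trajectories to obtain a causal curve $\gamma:[0,T]\to M$ with
\[
\tau(\gamma(t))=t,\qquad\gamma(0)=o,\qquad\gamma(T/2)\ne c(T/2),\qquad
\gamma(T)=c(T).
\]
All the curves $a_s\gamma$ are causal and have the same endpoints. Consider the
continuous function
\[
R(s)=\max_t\operatorname{dist}(o,a_s\gamma(t)).
\]
By \eqref{contract}, $R(s)<r$ for very negative $s$. If $R(s)\le r$ for all
$s$, then \eqref{contract}, applied on the ball of radius $r$, gives
$\gamma(T/2)=a_{-s}(a_s\gamma(T/2))\to c(T/2)$ as $s\to+\infty$, which is
false. Thus $R(s)=r$ for some $s$. For this $s$ the curve $a_s\gamma$ stays in
the closed ball and has length at least $r$. By \eqref{local},
$f(c(T))\ge r$, a contradiction.

For the last assertion, let again $\fh\supset\Delta$ be pointed. If
$C(\fh)=\{0\}$ then $\fh$ is $\D$-invariant, against the LARC. So $C(\fh)$ has
at least two points. The maps $\Ad(a_s)$ preserve $X+C(\fh)$, and as
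$s\to+\infty$ they expand $\fg/\fh=\fe/(\fe\cap\fh)$. Hence $C(\fh)$ is
unbounded. Its recession cone is then nonzero, pointed and $Q$-invariant. Lemma
\ref{PF} gives a real common eigenvector of $\fg_0$ in $\fe/(\fe\cap\fh)$, and
therefore a nonzero real-valued root of $\fg$.
\end{proof}

\begin{proposition}\label{hautusray}
If $T(\Sigma)<\infty$ then {\rm(C)} holds. The converse holds if $\fe$ is
abelian, or $V$ is irreducible, or $\D$ is inner.
\end{proposition}

\begin{proof}
$\bullet$ \emph{The algebra $\fe=V$ is abelian.} Write $X=X_0+\eta$ with
$\eta\in V$, and $\Delta=\fg_0\oplus\fm$ with $\fm\subset V$. A trajectory
$\exp(v(t))p(t)$ in $L=E\rtimes P$ satisfies
\[
\dot v\in\Ad(p)(\eta+\fm).
\]
If $\omega\in V^*$ violates (C), then $\omega(\dot v)$ is a positive multiple
of $\omega(\eta)$. So $S_t\ne L_t$ for all $t$.

Conversely, assume (C). Let $Z$ be the set of the vectors $\Ad(p)\zeta$ with
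$\zeta\in\eta+\fm$, $p\in P$ and $\tau(p)\ge0$. By analyticity its span $V'$ is
$P$-invariant. Then $\fg_0+V'$ is a $\D$-invariant subalgebra containing
$\Delta$, so $V'=V$. Hence the cone
$K=\{\omega\in V^*:\omega\ge0\text{ on }Z\}$ is pointed. Its elements vanish on
$\fm$, and it is preserved by the transpose of $\Ad(p)$ whenever
$\tau(p)\ge0$. By Lemma \ref{PF} and (C), $K=\{0\}$. So finitely many vectors
$w_i=\Ad(p_i)\zeta_i$ of $Z$ positively span $V$. After a small perturbation,
$0<\tau(p_1)<\dots<\tau(p_n)$.

We have $X_0=\lim_{s\to-\infty}\Ad(a_s)X\in\W$. Hence
$P\cap\{\tau\ge0\}\subset\cl S$, and $X_0+\theta\zeta_i\in\W$ for
$0\le\theta\le1$. Fix a small $\varepsilon>0$. Move inside $P$ to $p_1$ and
follow $X_0+\theta_1\zeta_1$ for time $\varepsilon$. Then multiply by the
element of $P$ that brings the $P$-component to $p_2$, and so on. This gives
\[
\exp\Bigl(\varepsilon\sum_i\theta_iw_i^\varepsilon\Bigr)p\in\cl S,\qquad
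w_i^\varepsilon=\Ad(p_i)\frac1\varepsilon\int_0^\varepsilon
\rme^{t\ad X_0}\zeta_i\,dt ,
\]
for all $\theta\in[0,1]^n$ and all $p\in P$ with
$\tau(p)>\tau(p_n)+\varepsilon$. For small $\varepsilon$ the $w_i^\varepsilon$
still positively span $V$. So these $p$ lie in $\inte\cl S=O$, and
$T(\Sigma)<\infty$ by Lemma \ref{oneray}.

$\bullet$ \emph{The remaining cases.} The necessity of (C) follows by
projecting modulo $[E,E]$. For the converse we first find $p\in P$ with
$\tau(p)>0$ that centralizes $E$.

If $\D=-\ad\xi$, then $X-\xi$ is central in $\fl$ and so lies in $\fp$. Take
$p=\exp(X-\xi)$. If $V$ is irreducible and $\fe$ is not abelian, then
$V\simeq\C$ and $\fp$ acts by complex scalars. Let $\lambda$ be the degree of
$V$. Then $\fg_\lambda$ generates $\fe$, so $[\fe,\fe]$ has the degrees
$2\lambda,3\lambda,\dots$, and $\fg_\lambda\simeq V$. Since $\lambda(A)\ne0$,
some $X_0-cA$ acts on $\fg_\lambda$ by an imaginary scalar. Take
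$p=\exp(t(X_0-cA))$, where $t>0$ is a period of this action.

Assume (C). By the abelian case, the system modulo $[E,E]$ is finite-time
controllable. The set
\[
\{n\in E: np^j\in O\text{ for some }j\ge1\}
\]
is an open subsemigroup of $E$. By items 3 and 4 of Lemma \ref{semigroup}, it
projects onto $E/[E,E]$. By Theorem \ref{lawson} it contains $e$. So $O$ meets
$P$, and Lemma \ref{oneray} applies.
\end{proof}

\subsection{The general case}

We return to an arbitrary system satisfying (A), with $d=\dim\fe\ge1$. The next
proposition is the main step.

\begin{proposition}\label{glue}
Let $T>0$, and suppose that $\pi_\rho(O_T)=L^\rho_T$ for every ray $\rho$. Then
$O_{2dT}=L_{2dT}$.
\end{proposition}

\begin{proof}
Put $p=\exp(TX_0)$. We use the notation of Lemma \ref{dilations}.

\emph{Step 1: large motions along one ray.} We claim that for each ray $\rho$
there is a negligible curve $y_\rho(s)$ with the following property. If
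$\lambda\in\Pi\cap\rho$ and $v$ ranges over a bounded subset of $\fg_\lambda$,
then for all large $s$
\begin{equation}\label{move}
\exp(\rme^{s|\lambda|}v)\,\exp(y_\rho(s))\,p\in O_T .
\end{equation}

Write $A=A_\rho$. By hypothesis there is $z\in\fI_\rho$ with
$\exp(z)p\in O_T$. Since $O$ is open, $\exp(x)\exp(z)p\in O_T$ for all small
$x\in\fe$. Applying \eqref{zero} to $\Ad(p^{-1})A$, we find
$A'\in\Delta\cap\fg_0$ such that
\[
w=A-\Ad(p)A'\in\fe\cap\fg_0 .
\]
The curve $n(t)=\exp(tA)\,p\exp(-tA')\,p^{-1}=\exp(tA)\exp(-t(A-w))$ starts at
$e$ and has right logarithmic derivative $\rme^{t\ad A}w$. This derivative lies
in $\fe\cap\fg_0$ and grows polynomially by \eqref{growth}. Hence $n(t)\in E$.
Moreover $\log n(t)$ grows polynomially, because in exponential coordinates on
the nilpotent group $E$ the equation for $n$ is polynomial and strictly
triangular.

Take $x=\rme^{-\kappa s\ad A}(\rme^{s|\lambda|}v)$. By \eqref{growth} and
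\eqref{CS} its norm is $O(s^N\rme^{-(\kappa-1)s|\lambda|})$, so it is small for
large $s$. Since $O_T$ is invariant on both sides under $G_\Delta$, it contains
\[
\exp(\kappa sA)\,\exp(x)\exp(z)\,p\,\exp(-\kappa sA')
=\exp(\rme^{s|\lambda|}v)\,\exp(\rme^{\kappa s\ad A}z)\,n(\kappa s)\,p .
\]
The curve $y_\rho(s)=(\rme^{\kappa s\ad A}z)*\log n(\kappa s)$ is negligible by
items 3 and 4 of Lemma \ref{dilations}. This proves \eqref{move}.

\emph{Step 2: a word in the limit group.} The vectors $\bar v$ generate the Lie
algebra of $(\fe,*_\infty)$. By the usual proof of Chow's theorem, some product
of $d$ of their one-parameter subgroups has rank $d$ at some point. Append the
inverse of that word. With $k=2d$, we obtain vectors $v_i\in\fg_{\lambda_i}$,
$\lambda_i\in\Pi$, such that
\[
\Phi(t_1,\dots,t_k)=t_1\bar v_1*_\infty\dots*_\infty t_k\bar v_k
\]
is a submersion at a point of $\Phi^{-1}(0)$. So for some $r>0$ there is a
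continuous map $\beta$ from the closed ball $B_{2r}\subset\fe$ to $\R^k$ with
$\Phi\circ\beta=\mathrm{id}$.

\emph{Step 3: realizing the word.} Let $\rho_i$ be the ray of $\lambda_i$.
Apply \eqref{move} to the vectors $t_i\Ad(p^{1-i})v_i\in\fg_{\lambda_i}$, where
$t\in\beta(B_{2r})$. Multiply the $k$ resulting elements and move the factors
$p$ to the right. For large $s$ this gives
\[
\prod_{i=1}^k\Bigl(\exp(t_i\rme^{s|\lambda_i|}v_i)\,
\exp\bigl(\Ad(p^{i-1})y_{\rho_i}(s)\bigr)\Bigr)\cdot p^k\in O_{kT}.
\]
Write this element as $\exp(\delta_s\Phi_s(t))\,p^k$. The maps $\Phi_s$ are
continuous. By Lemma \ref{dilations} they converge to $\Phi$ uniformly on
$\beta(B_{2r})$.

For large $s$ we thus have $|\Phi_s(\beta(x))-x|\le r$ on $B_{2r}$. For
$b\in B_r$, the map $x\mapsto b+x-\Phi_s(\beta(x))$ sends $B_{2r}$ to itself.
By Brouwer's theorem it has a fixed point, and there $\Phi_s(\beta(x))=b$.
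Hence $\exp(\delta_sB_r)p^k\subset O_{kT}$ for all large $s$.

The sets $\delta_sB_r$ exhaust $\fe$, so $Ep^k\subset O_{kT}$. Finally
$EG_\Delta=\widetilde G$ by (A), and therefore
$O_{kT}\supset Ep^kG_\Delta=p^k\widetilde G=L_{kT}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{split}]
By Lemma \ref{semigroup}, $\pi_\rho(O)=O^\rho$. By Lemma \ref{oneray},
$\pi_\rho(\Gamma)\subset Q^\rho$, and this group preserves $O^\rho_t$.

1. If $t>T(\Sigma)$, then $\Gamma O_t=L_t$. Projecting gives
$O^\rho_t=L^\rho_t$, so $T(\Sigma^\rho)\le t$. If
$t>\max_\rho T(\Sigma^\rho)$, then $O^\rho_t=L^\rho_t$ for all $\rho$, since
the $G^\rho$ are simply connected. Proposition \ref{glue} gives
$T(\Sigma)\le2dt$.

2. We first show that $\Ad(g^{-1})X\in\fp$ for some $g\in\widetilde G$. The
regular elements of $\fl$ form a dense set invariant under nonzero scalings, so
one of them lies in $X+\fg$. Genericity then says that $X$ is regular. Hence
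$X$ lies in a Cartan subalgebra of $\fl$.

Let $\fs$ be a Cartan subalgebra of $\fp$, and choose $A\in\fc$ with
$\lambda(A)\ne0$ for all $\lambda\in\Pi$. Some element of $\fs$ is congruent to
$A$ modulo $[\fp,\fp]$. By Lie's theorem it has the same eigenvalues as $A$ on
$\fl/\fp$, so it is invertible there. Thus the normalizer of $\fs$ in $\fl$
lies in $\fp$, and $\fs$ is a Cartan subalgebra of $\fl$. Any two Cartan
subalgebras of the solvable algebra $\fl$ are conjugate under
$\rme^{\ad[\fl,\fl]}$ \cite[Ch.~VII, \S3, no.~4]{Bou}. Since
$[\fl,\fl]\subset\fg$, this gives $g$.

Suppose that $\Sigma$ is controllable. Start at $g$ with a control producing an
element of $O_1$, and then return to the class $g\Gamma$. The whole control
produces some $\sigma\in O_t$. By \eqref{steer},
\[
\sigma\in g^{-1}\exp(tX)\,g\,\Gamma\subset P\Gamma .
\]
So $O^\rho_t$ meets $P^\rho$, and $T(\Sigma^\rho)\le t$ by Lemma \ref{oneray}.
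By item 1, $T(\Sigma)<\infty$.

The same argument on $G^\rho$, with the point $\pi_\rho(g)$, shows that
controllability of $\Sigma^\rho$ implies $T(\Sigma^\rho)<\infty$. So if every
$\Sigma^\rho$ is controllable, then $T(\Sigma)<\infty$. Conversely,
$T(\Sigma)<\infty$ makes $\Sigma$ controllable, and by item 1 also every
$\Sigma^\rho$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{small} and \ref{hautus}]
Theorem \ref{small} follows from Theorem \ref{split} and Proposition
\ref{smallray}. A common eigenvector in $V^*$ belongs to a single $(V^\rho)^*$.
Since $\Delta$ is graded, $\Delta\cap\fe$ projects onto
$\Delta^\rho\cap\fe^\rho$. So (C) holds for $\Sigma$ exactly when it holds for
every $\Sigma^\rho$. Theorem \ref{hautus} now follows from Theorem \ref{split}
and Proposition \ref{hautusray}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{complete}]
Item 1 combines Proposition \ref{necessary} with Theorem \ref{small}.

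For item 2, the reachable set of the invariant system at time $t$ is
$\exp(t\xi)\A_t$, where $\A_t$ refers to the linear system with $\D=-\ad\xi$.
It remains to compare the rank conditions. The LARC clearly implies that $\xi$
and $\Delta$ generate $\fg$. Conversely, if they do, the smallest
$\D$-invariant subalgebra containing $\Delta$ is an ideal of codimension at
most one. It therefore contains $[\fg,\fg]\supset\fe$, and it equals $\fg$ when
$\Delta+\fe=\fg$.
\end{proof}

\subsection{Examples}

\begin{example}
We use the notation of \cite{AyDS}, where $\D^*$ is the restriction of $\D$ to
$\R^2$. For $R_3$, $R_{3,\lambda}$ and $R'_{3,\lambda}$ we have
$\fe=\fn=\R^2$, and the drift is generic exactly when $\D^*$ is invertible. Let
$\dim\Delta=1$ and assume the LARC. Then (C) holds precisely on
$R'_{3,\lambda}$, and on $R_{3,1}$ when $\D^*$ has nonreal eigenvalues. These
are the controllable generic cases found in \cite{AyDS}. Theorem \ref{small}
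separates them. The first is small-time controllable. In the second,
$C(\Delta)$ is a half-line, so $0<T(\Sigma)<\infty$.

Genericity cannot be dropped from item 2 of Theorem \ref{split}. On $R_{3,-1}$
consider
\[
\dot t=u,\qquad\dot x=\rme^t-1,\qquad\dot y=\rme^{-t}-1 .
\]
The ray quotients are the systems in $(t,x)$ and in $(t,y)$, and both are
controllable. But $x+y$ never decreases.
\end{example}

\begin{example}\label{ex}
Here we show that (B) cannot be tested on $\fg$ itself. Let $V_\pm$ be two
copies of $\C$, and let $\fe$ be the free real nilpotent Lie algebra of step
six on $V_+\oplus V_-$. Let $A$ be the derivation that multiplies $V_\pm$ by
$\pm1+i$. Put $\fg=\R A\ltimes\fe$ and $\Delta=\R A$. With $v_\pm=1\in V_\pm$,
the vectors
\[
w_\pm=[v_\pm,iv_\pm],\qquad z_\pm=[w_\pm,[w_\pm,w_\mp]]
\]
are nonzero eigenvectors of $\ad A$ with eigenvalue $\pm2$. Consider the
one-input invariant systems with the drifts
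\[
\xi=v_++v_-+z_++z_-,\qquad\xi'=v_++v_-+w_++w_- .
\]
Both satisfy (A), and both derivations are nilpotent. In both cases the orbit
of the drift under $G_\Delta$ is, in the obvious coordinates, the curve
\[
(x_+,x_-,y_+,y_-)=(\rme^{(1+i)t},\ \rme^{(-1+i)t},\ \rme^{2t},\ \rme^{-2t}).
\]
It lies in the convex set $\{|x_\pm|^2\le y_\pm\}$, which contains no line. So
$\Delta$ is pointed in $\fg$. The iteration of Remark \ref{iteration}, applied
to $\fg$, stops at once for both systems.

The two ray quotients are obtained by killing $V_-$ or $V_+$. In them $\xi$
becomes $v_\pm$, whose orbit is a spiral with convex hull $V_\pm$. A proper
subalgebra containing $A$ cannot contain $V_\pm$, so it is not pointed. Hence
the first system is controllable in every positive time.

The drift $\xi'$ becomes $v_\pm+w_\pm$, and $\Delta^\rho$ is still pointed.
Hence the second system is not small-time controllable. It is finite-time
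controllable by Theorem \ref{hautus}. In particular, the LARC, the roots and
the eigenvalues of $\D$ do not determine small-time controllability.
\end{example}

\end{document}
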